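# The Price of Density Projection in Continuous-State POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Density projection solves a partially observable Markov decision process (POMDP) by replacing each posterior with its Kullback–Leibler (KL) projection onto an exponential family. We bound the resulting loss in terms of the divergence that the projection minimizes, without assuming mixing or filter stability. The action set is finite, costs lie in $[0,1]$, the parameter set is convex, and the projected problem is solved exactly.

Let $\delta$ bound the mean KL distance to the family after one Bayes update, for every starting belief within a fixed factor of a member of the family. Let $H=1/(1-\gamma)$ be the effective horizon and $D$ the span of the optimal value function. From a prior in the family, the mean filtering error after $n$ steps is $O(\sqrt{n\delta})$, and the policy loses $O(H\sqrt{D\delta}+H^2\delta)$. The filtering bound and the first term of the loss are sharp. The second term is sharp up to a logarithm.

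For average cost, the unmodified method can fail however small $\delta$ is. Suitable random restarts reduce its loss to $O(\sqrt{D\delta})$, and this order is attained. That result requires the bound $\delta$ for all starting beliefs, a span bounded uniformly in $\gamma$, and transition laws at bounded KL divergence from a common reference. The upper bounds extend to the projection particle filter, with $\delta+O(1/N)$ in place of $\delta$, when the parameter set is compact, the statistics are bounded and the likelihood has an integrable envelope.

## I. Introduction

In a POMDP, a controller acts on a system that it sees only through noisy measurements. The conditional law of the state, called the belief, is a sufficient statistic for control. When the state is continuous, the belief is infinite dimensional and must be approximated.

Zhou, Fu and Marcus [17] proposed to project the belief onto an exponential family after every update, to solve the resulting projected belief MDP, and to run its policy with a projection particle filter. The filtering step is also known as moment matching or assumed density filtering; see [6] for continuous time. The method minimizes a KL divergence at each step, so the basic question is how that divergence controls performance.

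The value bound in [17] assumes that the exact and projected evolutions stay close and that the value functions have a modulus of continuity. Its filtering bound can grow exponentially with time. Good behavior under the average cost criterion is reported there only from simulation.

Other analyses mostly take one of two routes. The first relies on forgetting. Boyen and Koller [5] obtain time-uniform filtering bounds for mixing systems, Cohen and Fausti [7] use contraction of the Wonham filter, and Demirci, Kara and Yüksel [9] derive average cost approximations from a contraction condition. The error parameter in [5] is the *increase* in divergence from the true belief, which is not what the projection minimizes. McAllester and Singh [13] explain that this hypothesis is adopted because KL divergence has no triangle inequality.

The second route adds up one-step errors in a metric, as in the drift bound of [13] and the theory of approximate information states [15]. With Pinsker's inequality, this route gives a filtering error of order $n\sqrt\delta$ and a loss of order $H^2\sqrt\delta$. Both are vacuous beyond horizon $\delta^{-1/2}$. Guarantees for particle approximations [3], [12] do not involve a parametric projection. Yu and Bertsekas [16] show that finite-state controllers are near optimal for finite POMDPs with constant optimal average cost, but their controllers are not based on projection.

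We show that KL projection is much better than a generic approximation of the same one-step accuracy. For bounded costs and a convex parameter set, we prove the following.

1. If the one-step KL error is at most $\delta$ on a fixed neighborhood of the family, the unmodified method remains accurate up to horizon $1/\delta$. From a prior in the family, its mean filtering error is $O(\sqrt{n\delta})$ and its loss is $O(H\sqrt{D\delta}+H^2\delta)$ (Theorems 1 and 2).
2. If the error bound holds for all beliefs, the span is uniformly bounded, and the transition laws have bounded divergence from a reference law, then random restarts give average cost loss $O(\sqrt{D\delta})$ (Theorem 3). For continuous models on a compact state space with bounded span, fixed numbers of statistics and particles therefore suffice for all time (Corollary 1).
3. These rates are attained, except for a logarithmic factor in the term $H^2\delta$. Without restarts, the average cost loss can be close to one for arbitrarily small $\delta$ (Theorems 4 and 5).

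The upper bounds all follow from one observation. Projection increases the Jensen–Shannon divergence from any other belief by at most the KL distance from the *mixture* of the two beliefs to the family. A mixture of posteriors is itself a posterior, so that distance is a one-step projection error. In dual form, this says that Jensen's inequality for $\log(2-e^{-t})$ survives projection with an error of order $\delta$ rather than $\sqrt\delta$ (Lemma 3).

Several ingredients are known: the Pythagorean inequality [8], the convex conjugate of the Jensen–Shannon divergence (see [14]), importance sampling estimates [1], and multiplicative weights [10]. Restarting a policy to control average cost is an idea from [16]. The gain of a factor $\sqrt H$ parallels the variance arguments used for fully observed problems in [2].

Section II sets up the model. Sections III and IV describe the projected belief MDP and its particle version. Section V states the upper bounds, and Section VI gives matching examples. Section VII concludes, and the proofs are in the Appendix.

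## II. Continuous-State POMDP

The state space $S$ and the observation space $O$ are standard Borel, and the action set $A$ is finite. Given $X_k=x$ and $a_k=a$, the pair $(X_{k+1},Y_{k+1})$ has law $G(dx',dy\mid x,a)$, and the cost is $g(x,a)\in[0,1]$. All functions and kernels are Borel.

Let $B$ be the set of probability measures on $S$. We write $\langle b,v\rangle=\int v\,db$ and $\|b-b'\|=\sup_E|b(E)-b'(E)|$. When $X_k\sim b$ and $a_k=a$, the next observation has law $P_Y(dy\mid b,a)$, and $\psi(b,a,y)$ denotes the conditional law of the next state.

For a discount factor $\gamma\in(0,1)$, let $J_*(b)$ be the least value of $E\sum_{k\ge0}\gamma^kg(X_k,a_k)$ over policies that use past observations, when $X_0\sim b$. It satisfies

$$J_*(b)=\min_{a\in A}\big[\langle b,g(\cdot,a)\rangle+\gamma E_YJ_*(\psi(b,a,Y))\big],\tag{1}$$

and a minimizer $\mu_*$ is an optimal stationary policy [4]. The effective horizon and the span are

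$$H=\frac1{1-\gamma},\qquad D_\gamma=\sup_{b\in B}J_*(b)-\inf_{b\in B}J_*(b)\le H.$$

Boundedness of $D_\gamma$ as $\gamma\uparrow1$ is the usual hypothesis of the vanishing discount approach to average cost. It concerns only the optimal costs and does not require the filter to forget its prior. Sufficient conditions are given in [9], [11].

## III. Projected Belief MDP

Let $\nu$ be a reference measure on $S$, and let $c:S\to\mathbb R^m$ be a vector of statistics. The associated exponential family is

$$\Omega=\{f_\theta=\exp(\theta^Tc-\varphi(\theta)):\theta\in\Theta\},$$

where $\varphi$ normalizes the density. We identify densities with measures. The projection $\mathrm{Proj}_\Omega(q)$ minimizes $\mathrm{KL}(q\|f)$ over $f\in\Omega$. The following inequality is classical [8].

**Lemma 1.** Let $\Theta$ be convex, and suppose that the minimum is finite and attained at $f'=\mathrm{Proj}_\Omega(q)$. Then, for every $f\in\Omega$,

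$$\mathrm{KL}(q\|f')+\mathrm{KL}(f'\|f)\le\mathrm{KL}(q\|f).$$

To treat exact and sampled projections together, let the next approximate belief $f'\in\Omega$ be drawn from a kernel $\Gamma(df'\mid b,a,y)$. The kernel may be defined arbitrarily on observations that are impossible under $b$. Fix a set $B_0$ of allowed initial beliefs, with $\Omega\subseteq B_0\subseteq B$.

**Assumption 1.** There is $\delta_s\ge0$ with the following property. For each $b\in B_0$ and $a\in A$, there is a function $e\ge0$ with $\int e(y)P_Y(dy\mid b,a)\le\delta_s$ such that, for $P_Y(\cdot\mid b,a)$-almost every $y$,

$$\int\mathrm{KL}(f'\|f)\,\Gamma(df'\mid b,a,y)\le\mathrm{KL}(\psi(b,a,y)\|f)+e(y)\qquad\text{for all }f\in\Omega.\tag{2}$$

By Lemma 1, exact projection satisfies Assumption 1 with $\delta_s=0$ whenever it is well defined. Theorems 1–3 use no other structural property of $\Omega$ or $\Gamma$.

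The *projected belief MDP* has state $f_k$ and cost $\langle f_k,g(\cdot,a_k)\rangle$. It draws $Y_{k+1}\sim P_Y(\cdot\mid f_k,a_k)$ and then $f_{k+1}\sim\Gamma(\cdot\mid f_k,a_k,Y_{k+1})$. It may start anywhere in $B_0$, and it lies in $\Omega$ from time one on. Let $J^p_*$ be its optimal value function and $\mu^p_*$ an optimal stationary policy.

Online, the controller uses $a_k=\mu^p_*(f_k)$ and updates $f_k$ with the same kernel $\Gamma$, now driven by the real observations. Let $J_{\mu^p_*}(b)$ be its true discounted cost when $X_0\sim b$ and $f_0=b$.

**Definition 1.** For $0<\tau\le1/8$, let $B_\tau$ consist of the beliefs $b$ such that $e^{-2\tau}b'\le b\le e^{2\tau}b'$ for some $b'\in B_0$. Set

$$\delta_\tau=\sup_{b\in B_\tau,\;a\in A}\int\inf_{f\in\Omega}\mathrm{KL}(\psi(b,a,y)\|f)\,P_Y(dy\mid b,a),\qquad \epsilon_\tau=3\delta_\tau+\delta_s.$$

Throughout, $\epsilon$ denotes any positive number with $\epsilon\ge\epsilon_{1/8}$.

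**Remark 1.** The quantity $\delta_\tau$ concerns a single Bayes update and is averaged over the observation. With $B_0=\Omega$, it measures the error on a neighborhood of the family. This asks for more than accuracy from members of the family alone, which is what Assumption 6 of [17] requires. With $B_0=B$, it ranges over all beliefs, as Assumption 2 of [17] does, and is independent of $\tau$.

## IV. Projection Particle Filtering

In this section, $G(dx',dy\mid x,a)=K(dx'\mid x,a)\,p(y\mid x',a)\,dy$, where $dy$ is a $\sigma$-finite measure on $O$.

**Algorithm 1** (one step of the projection particle filter).

- Input: a belief $b$, an action $a$, an observation $y$, and a sample size $N$.
- Step 1. Draw $x_1,\dots,x_N$ independently from $b$, and then draw $x_i'\sim K(\cdot\mid x_i,a)$ independently.
- Step 2. Let $\hat c$ be the average of the $c(x'_i)$ with weights proportional to $p(y\mid x_i',a)$. If all weights vanish, put $\hat c=0$.
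- Step 3. Output $f_{\hat\theta}$, where $\hat\theta$ maximizes $\theta^T\hat c-\varphi(\theta)$ over $\Theta$.

Whenever the moment equation $E_\theta c=\hat c$ has a solution in $\Theta$, this is the update of Algorithm 4 in [17].

**Lemma 2.** Let $\Theta$ be compact and convex, with diameter $\Delta$. Suppose that $|c|\le R$, that $\mathrm{Cov}_\theta(c)\succeq\lambda I$ on $\Theta$ for some $\lambda>0$, and that $p(y\mid x,a)\le\bar p(y)$ with $L=\int\bar p(y)\,dy<\infty$. Then Algorithm 1 satisfies Assumption 1 with $B_0=B$ and

$$\delta_s=\Big(3R\Delta+\frac{9R^2}{2\lambda}\Big)\frac LN.$$

No lower bound on the likelihood or on the transition kernel is needed.

## V. Analysis of Error Bounds

### A. Main Idea

Define $\chi(t)=\log(2-e^{-t})$. On $[-1/8,1/8]$ this function is concave, with $\chi(0)=0$, $\chi'(0)=1$ and $|\chi''|\le4$. Hence

$$|\chi'(t)-1|\le4|t|,\qquad t-2t^2\le\chi(t)\le t.\tag{3}$$

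**Lemma 3.** Under Assumption 1, fix $b\in B_0$, $a\in A$ and $0<\tau\le1/8$. Let $v(x',y,f')$ take all its values in $[0,\tau]$, or all its values in $[-\tau,0]$. Put

$$\bar v(x)=\iint v(x',y,f')\,\Gamma(df'\mid b,a,y)\,G(dx',dy\mid x,a).$$

If $Y\sim P_Y(\cdot\mid b,a)$ and $f'\sim\Gamma(\cdot\mid b,a,Y)$, then

$$E\big\langle f',\chi(v(\cdot,Y,f'))\big\rangle\le\langle b,\chi(\bar v)\rangle+\epsilon_\tau.\tag{4}$$

For the exact posterior, (4) is Jensen's inequality and holds without the last term. A projection can change an individual expectation by order $\sqrt\delta$. The lemma shows that the Jensen gap absorbs any increase, up to a remainder of order $\delta$. Applying it with both signs of $v$ gives two-sided estimates.

### B. Value Function Approximation

**Theorem 1.** Under Assumption 1, for all $b\in B_0$ and $0<\tau\le1/8$,

$$\max\Big\{|J^p_*(b)-J_*(b)|,\;J_{\mu^p_*}(b)-J_*(b)\Big\}\le19\tau D_\gamma+\frac{6H^2\epsilon_\tau}{\tau}.\tag{5}$$

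In particular, the left side is at most

$$22H\sqrt{D_\gamma\epsilon}+48H^2\epsilon,\tag{6}$$

and it is at most $70H^{3/2}\sqrt\epsilon$.

**Remark 2.** The constants are universal. The free parameter in (5) also recovers exactness. Suppose that $B_0=\Omega$, the projection is exact, and Bayes updates preserve $\Omega$. If $b$ is within a factor $e^{2\tau}$ of $f\in\Omega$, the logarithm of the ratio of their posteriors has oscillation at most $4\tau$. Thus $\delta_\tau=O(\tau^2)$, and (5) tends to zero with $\tau$.

### C. Filtering

Let $b_n$ be the exact belief at time $n$.

**Theorem 2.** Under Assumption 1, let $f_0=b_0\in B_0$. For every policy, including one that depends on the approximate beliefs,

$$E\|b_n-f_n\|\le6\sqrt{n\epsilon}.$$

**Remark 3.** In the setting of Lemma 2, the error is $O(\sqrt{n\delta_{1/8}}+\sqrt{n/N})$. The expectation includes the observations, whereas Theorem 2 of [17] fixes the observation sequence.

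**Remark 4.** Small one-step KL error alone does not give this rate. Consider an unobserved, constant, fair bit. A rule that raises its probability by $\sqrt\delta/3$ per step, up to $3/4$, has one-step KL error at most $\delta$. Its error after $n$ steps is $\min\{n\sqrt\delta/3,\,1/4\}$. Inequality (2) excludes such a drift.

### D. Average Cost

Take $B_0=B$. For $b\in B$, let $\alpha_b(x)\in[0,1]$ be $1-\gamma$ times the true discounted cost of the controller $\mu^p_*$ when $f_0=b$ and $X_0=x$.

**Algorithm 2** (density projection with restarts).

- Input: $\gamma$, a probability measure $\nu_0$, an integer $T$, and a step size $\zeta>0$.
- Step 1. Solve the projected belief MDP for $\mu^p_*$.
- Step 2. For $t=1,\dots,T$, define $b^t(dx)\propto\exp\big(\zeta\sum_{j<t}\alpha_{b^j}(x)\big)\,\nu_0(dx)$.
- Step 3. Run the controller online from any $f_0$. After each update, independently with probability $1-\gamma$, replace the approximate belief by a uniformly chosen member of $b^1,\dots,b^T$.

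Only the filter is restarted; the physical state is not. Step 2 is carried out offline using the true model. It moves prior mass toward states where the earlier controllers perform badly.

**Theorem 3.** Let Assumption 1 hold with $B_0=B$, and let $\epsilon\le1/20$. Suppose that $D_\gamma\le D$ for all $\gamma$, where $D\ge1$. Suppose also that, for some $\Lambda>0$ and all $(x,a)$, the law of the next state has KL divergence at most $\Lambda$ from $\nu_0$. Choose

$$H=\tfrac14\sqrt{D/\epsilon},\qquad T\ge\frac{2\Lambda}{D\epsilon},\qquad\zeta=\sqrt{8\Lambda/T}.$$

Then, for every law of $X_0$ and every $n$, Algorithm 2 satisfies

$$E\sum_{k<n}g(X_k,a_k)-\inf_\pi E^\pi\sum_{k<n}g(X_k,a_k)\le26\,n\sqrt{D\epsilon}+H+D.$$

In particular, its average cost is within $26\sqrt{D\epsilon}$ of the optimum.

The constant $\Lambda$ affects the number of restart priors but not the loss.

**Corollary 1.** Let $S$ be a compact metric space and $\nu$ a probability measure on it. In the model of Section IV, suppose that:

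- $K$ has a density with respect to $\nu$ that is continuous in $(x,x')$;
- $p(y\mid x,a)$ is continuous in $x$ and has an integrable envelope $\bar p$;
- $\sup_\gamma D_\gamma<\infty$.

Let $1,c_1,c_2,\dots$ be continuous functions that are linearly independent in $L^2(\nu)$ and have dense span in $C(S)$. Use the first $m$ statistics, with $\Theta=[-m,m]^m$. Then, for any prescribed positive tolerance, there are finite $m,N,T$ for which Algorithms 1 and 2 together attain the optimal average cost within that tolerance, from every prior.

## VI. Examples

Both examples have finitely many states and no observations. They become continuous-state models if each state is replaced by an interval carrying a uniform density.

The state is $x=(s,z)$ with $s\in\{0,1\}$, and the family is

$$\Omega=\{\mathrm{Bern}(p)\otimes q_0:\;0\le p\le1\}\tag{7}$$

for a fixed law $q_0$ of $z$. This is the closure of the exponential family with statistic $s$. The KL projection keeps the marginal of $s$ and replaces the law of $z$ by $q_0$. By data processing, Assumption 1 holds with $B_0=B$ and $\delta_s=0$.

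**Theorem 4.** For every integer $D\ge2$ and every $0<\delta\le1/D$, there are two POMDPs with the same projected belief MDP, both satisfying $\delta_\tau\le\delta$ and $\sup_\gamma D_\gamma\le D$, for which the following hold.

1. In the first model, for some $b_0\in\Omega$ and every $H\ge4D$, we have $J_{\mu^p_*}(b_0)-J_*(b_0)\ge H\sqrt{D\delta}/17$.
2. From the same prior, at time $n=D$, we have $\|b_n-f_n\|\ge\sqrt{n\delta}/5$.
3. Every policy has average cost loss at least $\sqrt{D\delta}/12$ in one of the two models.
4. In the first model, Algorithm 2 with $H=\frac14\sqrt{D/(3\delta)}$ has average cost loss at least $\sqrt{D\delta}/12$, for any restart priors, provided that $D\delta$ is below a universal constant.

Taking $H=4D$ in part 1 shows that the order $H^{3/2}\sqrt\delta$ is also attained.

**Theorem 5.** For every $0<\eta\le1/3$, there are a POMDP with $\sup_\gamma D_\gamma\le1$ and $\delta_\tau\le3\eta\log(1/\eta)$, and a prior $b_0\in\Omega$, for which the following hold.

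1. The optimal average cost is at most $\sqrt{2\eta}$. For every $\gamma$, the controller $\mu^p_*$ without restarts has average cost at least $1-\eta$.
2. If $H$ is an integer in $[2,1/\eta]$, then $J_{\mu^p_*}(b_0)-J_*(b_0)\ge H^2\eta/26-H\sqrt{2\eta}$.

Thus the second term of (6) is necessary up to a logarithmic factor, even when the span is at most one.

## VII. Conclusion

When an exponential family approximates one-step posteriors on a neighborhood of itself, the squared errors of KL projection accumulate at most linearly in time. This gives bounds for filtering and discounted control in terms of the divergence that the method minimizes, with no stability assumption. With global approximation, bounded span and bounded divergence of the transition laws, restarts extend the guarantee to average cost. Theorem 5 shows that some modification is necessary there.

We have assumed that the projected MDP is solved exactly, with the same update rule that is used online, and that the restart priors are computed exactly. We have not analyzed the computational cost of these steps.

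## VIII. Appendix

We use the Donsker–Varadhan inequality: for bounded $v$,

$$\langle q,v\rangle\le\mathrm{KL}(q\|f)+\log\langle f,e^v\rangle.\tag{8}$$

**Proof of Lemma 1.** We may assume that $\mathrm{KL}(q\|f)<\infty$. For $0<t<1$, the density proportional to $(f')^{1-t}f^t$ lies in $\Omega$. Minimality of $f'$ gives

$$\mathrm{KL}(q\|f')\le(1-t)\mathrm{KL}(q\|f')+t\,\mathrm{KL}(q\|f)+\log\int(f')^{1-t}f^t\,d\nu.$$

Therefore $\mathrm{KL}(q\|f)-\mathrm{KL}(q\|f')\ge-t^{-1}\log\int(f')^{1-t}f^t\,d\nu$. The right side is the Rényi divergence of order $1-t$, which tends to $\mathrm{KL}(f'\|f)$ as $t\downarrow0$. □

**Proof of Lemma 2.** Let $p_b(y)$ be the density of $P_Y(\cdot\mid b,a)$, and fix $y$ with $p_b(y)>0$. Put $q=\psi(b,a,y)$, $\bar c=\langle q,c\rangle$ and $r=\bar p(y)/p_b(y)$. The weights $W_i=p(y\mid x_i',a)/p_b(y)$ have mean one and are at most $r$. Define

$$U=\frac1N\sum_iW_i(c(x'_i)-\bar c),\qquad V=\frac1N\sum_iW_i.$$

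Then $EU=0$, $E|U|^2\le R^2r/N$ and $E(1-V)^2\le r/N$. The identity $\hat c-\bar c=U+(\hat c-\bar c)(1-V)$ holds even when $V=0$. Since $|\hat c-\bar c|\le2R$, Minkowski's inequality and then Cauchy–Schwarz give

$$E|\hat c-\bar c|^2\le9R^2r/N,\qquad|E\hat c-\bar c|\le3Rr/N.\tag{9}$$

Fix $\theta_0\in\Theta$, and let

$$F(w)=\max_{\theta\in\Theta}\big[(\theta-\theta_0)^Tw-\varphi(\theta)+\varphi(\theta_0)\big].$$

Optimality of $\hat\theta$ gives $(\hat\theta-\theta_0)^T(\hat c-\nabla\varphi(\hat\theta))\ge0$. Hence

$$\mathrm{KL}(f_{\hat\theta}\|f_{\theta_0})=(\hat\theta-\theta_0)^T\nabla\varphi(\hat\theta)-\varphi(\hat\theta)+\varphi(\theta_0)\le F(\hat c).$$

By (8), $F(\bar c)\le\mathrm{KL}(q\|f_{\theta_0})$. Since $\varphi$ is $\lambda$-strongly convex on $\Theta$, the gradient of $F$ is $1/\lambda$-Lipschitz, and its norm is at most $\Delta$. Therefore

$$EF(\hat c)\le F(\bar c)+\Delta|E\hat c-\bar c|+\frac{E|\hat c-\bar c|^2}{2\lambda}.$$

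By (9), inequality (2) holds with $e(y)=(3R\Delta+9R^2/(2\lambda))\,r/N$. Finally, $\int r\,dP_Y\le L$. □

**Proof of Lemma 3.** We may assume that $\epsilon_\tau<\infty$. Define

$$Z=\langle b,2e^{-\chi(\bar v)}\rangle,\qquad\tilde b=2e^{-\chi(\bar v)}\,b/Z.$$

Then $Z\le2/(2-e^{1/8})\le3$. By (3), the oscillation of $\chi(\bar v)$ is at most $2\tau$, so $\tilde b\in B_\tau$.

Draw $X\sim\tilde b$, and attach a label $\xi\in\{0,1\}$ with

$$P(\xi=1\mid X)=\tfrac12e^{\chi(\bar v(X))},\qquad P(\xi=0\mid X)=\tfrac12e^{-\bar v(X)}.$$

These probabilities sum to one by the definition of $\chi$. We have $P(\xi=1)=1/Z$, and the law of $X$ given $\xi=1$ is $b$. Writing $\mathrm{Ent}$ for Shannon entropy, we obtain

$$\log2-\mathrm{Ent}(\xi\mid X)=\frac1Z\langle b,\chi(\bar v)\rangle-E[1_{\{\xi=0\}}\bar v(X)].\tag{10}$$

Next draw $(X',Y)\sim G(\cdot\mid X,a)$, independently of $\xi$ given $X$. Fix $y$. Let $t=P(\xi=1\mid Y=y)$, and let $q_i$ be the law of $X'$ given $\xi=i$ and $Y=y$. For almost every $y$,

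$$0<t<1,\qquad q_1=\psi(b,a,y),\qquad tq_1+(1-t)q_0=\psi(\tilde b,a,y).$$

Fix $f,f'\in\Omega$, abbreviate $v=v(\cdot,y,f')$, and put $w=\langle f,e^{\chi(v)}\rangle$. Then $\langle f,e^{-v}\rangle=2-w$, and

$$t\log w+(1-t)\log(2-w)\le t\log(2t)+(1-t)\log(2(1-t))=\log2-\mathrm{Ent}(\xi\mid Y=y).$$

Two applications of (8) now give

$$t\langle f',\chi(v)\rangle-(1-t)\langle q_0,v\rangle\le t\,\mathrm{KL}(f'\|f)+(1-t)\mathrm{KL}(q_0\|f)+\log2-\mathrm{Ent}(\xi\mid Y=y).$$

Average over $f'\sim\Gamma(\cdot\mid b,a,y)$, and use (2) to replace $\mathrm{KL}(f'\|f)$ by $\mathrm{KL}(q_1\|f)+e(y)$. The chain rule for relative entropy gives

$$t\,\mathrm{KL}(q_1\|f)+(1-t)\mathrm{KL}(q_0\|f)=I(\xi;X'\mid Y=y)+\mathrm{KL}(\psi(\tilde b,a,y)\|f),$$

where $I$ is mutual information. Taking the infimum over $f$ yields

$$\begin{aligned}&t\,E_{f'}\langle f',\chi(v)\rangle-(1-t)E_{f'}\langle q_0,v\rangle\\&\qquad\le\log2-\mathrm{Ent}(\xi\mid X',Y=y)+\inf_{f\in\Omega}\mathrm{KL}(\psi(\tilde b,a,y)\|f)+t\,e(y).\end{aligned}$$

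Integrate against $P_Y(dy\mid\tilde b,a)$, noting that $t\,P_Y(dy\mid\tilde b,a)=P_Y(dy\mid b,a)/Z$. With $M$ denoting the left side of (4), we get

$$\frac MZ-E[1_{\{\xi=0\}}\bar v(X)]\le\log2-\mathrm{Ent}(\xi\mid X',Y)+\delta_\tau+\frac{\delta_s}Z.$$

Data processing gives $\mathrm{Ent}(\xi\mid X',Y)\ge\mathrm{Ent}(\xi\mid X)$. Substitute (10), cancel the common term, and multiply by $Z\le3$. □

**Proof of Theorem 2.** Let $I_k=(f_0,a_0,Y_1,f_1,\dots,Y_k,f_k)$, and fix a policy that maps $I_k$ to $a_k$. Any further randomization can be conditioned on. Let $P$ be the law of the true closed loop with $X_0\sim f_0$. Let $Q$ be the law of the projected belief MDP under the same policy.

Take a function $\phi(I_n,x)\in[0,1]$. For $k\le n$, let $\phi_k(I_k,x)$ be the expectation of $\phi(I_n,X_n)$ when the true closed loop is continued from $I_k$ and $X_k=x$. The kernels define this for all arguments. Lemma 3, applied at each $I_k$ with $v=\tau\phi_{k+1}$, gives

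$$E_Q\langle f_{k+1},\chi(\tau\phi_{k+1})\rangle\le E_Q\langle f_k,\chi(\tau\phi_k)\rangle+\epsilon_\tau.$$

Summing and using $\chi(t)\le t$, we find

$$E_Q\langle f_n,\chi(\tau\phi)\rangle\le\tau E_P\phi(I_n,X_n)+n\epsilon_\tau.\tag{11}$$

By (3), the joint laws $P(dI_n)b_n(dx)$ and $Q(dI_n)f_n(dx)$ are within total variation distance $2\tau+n\epsilon/\tau$. So are their first marginals. Comparing both with $P(dI_n)f_n(dx)$ gives

$$E_P\|b_n-f_n\|\le4\tau+2n\epsilon/\tau.$$

If $0<n\epsilon\le1/32$, choose $\tau=\sqrt{n\epsilon/2}$. If $n\epsilon>1/32$, the claimed bound exceeds one. The case $n=0$ is trivial. □

**Proof of Theorem 1.** Put $u_*=J_*/H$, $u^p=J_*^p/H$, $\rho_0=\inf_Bu_*$ and $\omega=D_\gamma/H$.

*Step 1: an arbitrary policy.* Fix $f_0\in B_0$ and a policy, and use the notation of the preceding proof. Let $u_P$ and $u_Q$ be its discounted costs under $P$ and $Q$, divided by $H$.

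Let $\rho_0+R_k(I_k,x)$ be its normalized true cost from time $k$ on, when it is continued from $I_k$ and $X_k=x$. For fixed $I_k$, this continuation is an admissible randomized policy for the point mass at $x$. Hence $0\le R_k\le1$.

Let $\bar R_k$ be the one-step expectation of $R_{k+1}$ in the true closed loop, and put $\tilde g_k=g(\cdot,a_k)-\rho_0$. Then

$$R_k=(1-\gamma)\tilde g_k+\gamma\bar R_k,\qquad|\tilde g_k|\le1.$$

For $\sigma\in\{\tau,-\tau\}$, concavity and (3) give

$$\begin{aligned}\gamma\chi(\sigma\bar R_k)&\le\chi(\gamma\sigma\bar R_k)\\&\le\chi(\sigma R_k)-(1-\gamma)\sigma\tilde g_k\,\chi'(\sigma R_k)\\&\le\chi(\sigma R_k)-(1-\gamma)\sigma\tilde g_k+4(1-\gamma)\tau^2R_k.\end{aligned}$$

Set $\Phi_k=E_Q\langle f_k,\chi(\sigma R_k)\rangle$. Lemma 3 with $v=\sigma R_{k+1}$ shows that

$$\gamma\Phi_{k+1}\le\Phi_k-(1-\gamma)\sigma E_Q\langle f_k,\tilde g_k\rangle+4(1-\gamma)\tau^2E_Q\langle f_k,R_k\rangle+\epsilon_\tau.$$

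Multiply by $\gamma^k$ and sum over $k$. The sequence $\Phi_k$ is bounded, and $\Phi_0\le\sigma(u_P-\rho_0)$. Using both signs of $\sigma$, we obtain

$$|u_Q-u_P|\le4\tau r+\frac{H\epsilon_\tau}\tau,\qquad r=(1-\gamma)\sum_{k\ge0}\gamma^kE_Q\langle f_k,R_k\rangle.\tag{12}$$

*Step 2: the true optimal policy.* For the policy $a_k=\mu_*(b_k)$, we have $E_PR_k=E_Pu_*(b_k)-\rho_0\le\omega$. By (3), $\chi(\tau R_k)\ge\frac34\tau R_k$. Thus (11) gives

$$E_Q\langle f_k,R_k\rangle\le\tfrac43(\omega+k\epsilon_\tau/\tau),\qquad r\le\tfrac43(\omega+H\epsilon_\tau/\tau).$$

This policy is also a history-dependent policy for the projected belief MDP, so $u^p(f_0)\le u_Q$. From (12) and $\tau\le1/8$,

$$u^p(f_0)-u_*(f_0)\le\tfrac{16}3\tau\omega+\tfrac53H\epsilon_\tau/\tau.\tag{13}$$

*Step 3: the projected policy.* Let $\ell=\sup_{b\in B_0}(J_{\mu^p_*}(b)-J_*(b))/H$, which lies in $[0,1]$. For the policy $\mu^p_*$, we have $u_Q=u^p(f_0)$ and

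$$\langle f_k,R_k\rangle=J_{\mu^p_*}(f_k)/H-\rho_0\le\omega+\ell.$$

Therefore (12) gives

$$J_{\mu^p_*}(f_0)/H-u^p(f_0)\le4\tau\omega+\ell/2+H\epsilon_\tau/\tau.\tag{14}$$

Adding (13) and (14) and taking the supremum over $f_0$ yields

$$\ell\le\tfrac{56}3\tau\omega+\tfrac{16}3H\epsilon_\tau/\tau.$$

This proves the policy bound in (5). Inequality (13) bounds $u^p-u_*$. Since $J_*\le J_{\mu_*^p}$, inequality (14) bounds $u_*-u^p$. This proves (5).

For (6), choose $\tau=\min\{1/8,\frac H2\sqrt{\epsilon/D_\gamma}\}$, with $\tau=1/8$ if $D_\gamma=0$. The last claim follows from (6) and $D_\gamma\le H$ when $H\epsilon\le1$, and from the trivial bound $H$ otherwise. □

**Proof of Theorem 3.** Let $\rho_0=\inf_BJ_*/H$. Theorem 1 with $\tau=1/8$ gives, for every belief $b$,

$$\langle b,\alpha_b\rangle\le\rho_0+\frac{27D}{8H}+48H\epsilon=\rho_0+25.5\sqrt{D\epsilon}.$$

Put $\bar\alpha=T^{-1}\sum_t\alpha_{b^t}$. The normalizing constants in Step 2 of Algorithm 2 telescope, so Hoeffding's lemma gives

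$$\log\langle\nu_0,e^{\zeta T\bar\alpha}\rangle=\sum_{t=1}^T\log\langle b^t,e^{\zeta\alpha_{b^t}}\rangle\le\zeta\sum_{t=1}^T\langle b^t,\alpha_{b^t}\rangle+\frac{T\zeta^2}8.$$

By (8), every law $q$ with $\mathrm{KL}(q\|\nu_0)\le\Lambda$ satisfies

$$\langle q,\bar\alpha\rangle\le\rho_0+25.5\sqrt{D\epsilon}+\sqrt{\Lambda/(2T)}\le\rho_1:=\rho_0+26\sqrt{D\epsilon}.\tag{15}$$

By convexity of KL divergence, this applies to the unconditional law of $X_{k+1}$ for every $k\ge0$.

Run Algorithm 2, and let $f'_{k+1}$ be the updated belief before a possible restart. Put $z_k=E\alpha_{f_k}(X_k)$. The definition of $\alpha$ and the independence of the restart give

$$\begin{aligned}z_k&=(1-\gamma)Eg(X_k,a_k)+\gamma E\alpha_{f'_{k+1}}(X_{k+1}),\\z_{k+1}&=(1-\gamma)E\bar\alpha(X_{k+1})+\gamma E\alpha_{f'_{k+1}}(X_{k+1}).\end{aligned}$$

Subtracting and using (15), we get $Eg(X_k,a_k)\le\rho_1+H(z_k-z_{k+1})$. The expected cost of the first $n$ steps is therefore at most $n\rho_1+H$.

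For the lower bound on the optimum, let $h=J_*-\inf_BJ_*$, so that $0\le h\le D$. By (1), for all $b$ and $a$,

$$h(b)+\rho_0\le\langle b,g(\cdot,a)\rangle+E_Yh(\psi(b,a,Y)).$$

Summing along the exact beliefs shows that every policy has expected $n$-step cost at least $n\rho_0-D$. □

**Proof of Corollary 1.** The transition density is bounded, so Theorem 3 applies with $\nu_0=\nu$. Lemma 2 applies for each $m$, and $\delta_s\to0$ as $N\to\infty$. It remains to show that $\delta_\tau\to0$ as $m\to\infty$, with $B_0=B$.

Fix $(a,y)$. Let $w_b(x')$ be the predicted density from $b$ multiplied by $p(y\mid x',a)$, and write $|w|=\int w\,d\nu$. By the Arzelà–Ascoli theorem, the functions $w_b$ form a relatively compact subset of $C(S)$. There is a constant $C$, independent of $(a,y)$, such that $w_b\le C\bar p(y)$. Define

$$d_m(a,y)=\sup_{b\in B}\,|w_b|\inf_{f\in\Omega}\mathrm{KL}(w_b/|w_b|\,\|\,f),$$

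where terms with $|w_b|=0$ are zero. By continuity, the supremum may be restricted to a countable dense set of beliefs, so $d_m$ is measurable. We have $\delta_\tau\le\max_a\int d_m(a,y)\,dy$. Taking $\theta=0$ shows that $d_m\le C\bar p(y)$.

Given $\kappa>0$, choose a finite $\kappa$-net $\{w^i\}$ among the $w_b$. For all large $m$, each $\log(w^i+\kappa)$ is uniformly within $\kappa/2$ of a constant plus some $\theta^Tc$ with $\theta\in\Theta$. If $w_b$ is within $\kappa$ of $w^i$, the corresponding density satisfies

$$f_\theta\ge e^{-\kappa}\frac{w^i+\kappa}{|w^i|+\kappa}\ge e^{-\kappa}\frac{w_b}{|w_b|+2\kappa}.$$

Hence $d_m\le\kappa(C\bar p(y)+2)$ for all large $m$. Thus $d_m\to0$ pointwise, and dominated convergence completes the proof. □

**Proof of Theorem 4.** Put $d=D-1$ and $\beta=\sqrt{d\delta}/2$. Let $z\in\{\varnothing,0,1\}$. The next value of $s$ is $s$ if $z=\varnothing$, and is $z$ otherwise. In the first model, the next value of $z$ is drawn independently from

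$$q_\beta(1)=\frac{1/2+\beta}d,\qquad q_\beta(0)=\frac{1/2-\beta}d,\qquad q_\beta(\varnothing)=1-\frac1d.$$

In the second model it is drawn from $q_0$, which is also the law used in (7). Actions do not affect the dynamics. A risky action costs $s$, and a safe action costs $1/2+\beta/2$.

The two projected belief MDPs coincide. The projection error is zero in the second model, and it is $\mathrm{KL}(q_\beta\|q_0)\le4\beta^2/d=\delta$ in the first. For any two priors and $k\ge1$, the probabilities of $s_k=1$ differ by at most $(1-1/d)^{k-1}$. Hence $D_\gamma\le1+d=D$.

Start from $b_0=\mathrm{Bern}(1/2)\otimes q_0$. The projected belief stays at $b_0$, so $\mu^p_*$ always takes the risky action. In the first model,

$$P(s_k=1)=\tfrac12+\beta\big(1-(1-1/d)^{k-1}\big),\qquad k\ge1.$$

The loss at each step is nonnegative, and it is at least $\beta/3$ when $k\ge2d+1$. If $H\ge4D$, then $\gamma^{2d+1}\ge1/2$, so the total loss is at least $H\beta/6$. At time $n=D$, the filtering error is at least $(1-1/e)\beta$. Since $d\ge D/2$, parts 1 and 2 follow.

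For an arbitrary policy, let $r_n$ be the expected fraction of risky actions among the first $n$. It is the same in both models. The average excess costs are $r_n\beta/2+o(1)$ in the first model and $(1-r_n)\beta/2+o(1)$ in the second. One of these has limit superior at least $\beta/4\ge\sqrt{D\delta}/12$, which proves part 3.

Finally, $j\ge1$ steps after any restart, the projected probability of $s=1$ is within $(1-1/d)^{j-1}$ of $1/2$. The controller therefore takes the risky action whenever $j\ge j_0=2+\lceil d\log(2/\beta)\rceil$. The long-run fraction of such times is $\gamma^{j_0}\ge1-j_0/H$. Since $j_0/H=O\big(\sqrt{D\delta}\log(1/(D\delta))\big)$ as $D\delta\to0$, this fraction is at least $1/2$ for small $D\delta$. Part 4 follows. □

**Proof of Theorem 5.** Let $z\in\{0,1\}$ be redrawn independently from $\mathrm{Bern}(\eta)$ at each step. Waiting costs $s$ and replaces $s$ by $\max(s,z)$. Repairing costs one and resets $s$ to zero. In (7), take $q_0=\mathrm{Bern}(\eta^4)$, and let $b_0$ be the member with $p=0$. The projection error is

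$$\mathrm{KL}(\mathrm{Bern}(\eta)\|\mathrm{Bern}(\eta^4))\le3\eta\log(1/\eta).$$

Let $b^\circ$ be the true belief after a repair. Under a fixed action sequence, costs are monotone in the initial value of $s$. Hence $\gamma J_*(b^\circ)\le J_*(b)\le1+\gamma J_*(b^\circ)$ for every $b$, and $D_\gamma\le1$.

Consider the policy that repeatedly waits $j=\lceil\sqrt{2/\eta}\rceil$ steps and then repairs. Its expected costs within a cycle are bounded by the nondecreasing sequence $0,\eta,\dots,(j-1)\eta,1$. Both its average cost and its normalized discounted cost are therefore at most $\eta(j-1)/2+1/j\le\sqrt{2\eta}$.

In the projected model, waiting maps $p$ to $p+\eta^4(1-p)$, and repairing maps $p$ to zero. So $\mu^p_*$ either never repairs, or repeats a cycle of $t$ waits followed by a repair. In the second case, let $p_t\le t\eta^4$ be the belief at the repair, and put $V=1+\gamma J^p_*(b_0)$.

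Delaying the repair by one step cannot improve on the optimum, so $V\le p_t+\gamma V$. Counting only the repair costs gives $V\ge1/(1-\gamma^{t+1})$. Therefore

$$t\eta^4\ge p_t\ge\frac{1-\gamma}{1-\gamma^{t+1}}\ge\frac1{t+1},$$

and $t+1\ge\eta^{-2}$ for every $\gamma$.

After a repair, the true system has at most $1/\eta$ cost-free steps in expectation before the next repair. Its average cost is therefore at least $1-\eta$. If the controller never repairs, the average cost is one. This proves part 1.

For part 2, no repair occurs before time $2H$. For $H+1\le k\le2H$, the expected true cost is at least $1-(1-\eta)^H\ge H\eta/2$. These times have total discount weight $H\gamma^{H+1}(1-\gamma^H)\ge H/13$. Hence $J_{\mu^p_*}(b_0)\ge H^2\eta/26$, while $J_*(b_0)\le H\sqrt{2\eta}$. □
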